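# Counting the Projections That Expose a Face of a Convex Cone

Claude

*Autonomous unpublished manuscript*

Regularization of the convex program

$$\mu=\inf\{p(x): g(x)\in -S,\ x\in\Omega\} \tag{P}$$

replaces the ordering cone $S$ by one of its faces $E$. Borwein and Wolkowicz wrote $E$ as an intersection of images of $S$ under linear projections. We study the least number $\nu(E,S)$ of projections needed, for $S$ closed, pointed and finite dimensional. For a given $E$, the largest value of $\nu(E,S)$ over the cones having $E$ as an amenable face is a matroid covering number, which is finite only for polyhedral $E$. For semialgebraic $S$ we prove two rigidity theorems: the faces with $\nu=1$ fall into finitely many linear isomorphism classes, and the faces with $\nu<\infty$ are bounded by irreducible hypersurfaces of finitely many linear types. For the $n\times n$ doubly nonnegative cone, the largest value of $\nu$ is $1$ when $n\le3$, $2$ when $n=4$, and $\infty$ when $n\ge5$. It is also $\infty$ for the cone over the elliptope of order $n\ge4$, and for every nonchordal sparse semidefinite cone.

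## 1. INTRODUCTION

When Slater's condition fails for (P), the method of Borwein and Wolkowicz [5] restores it by passing to a face $E$ of $S$. To return from $E$ to $S$, they write

$$E=\bigcap_{i\in I}P_iS, \tag{1.1}$$

where the $P_i$ are projections onto the span of $E$ [5, Proposition 3.9]. They observe that $I$ can be finite if $E$ is polyhedral with facets exposed in $S$, and that a finite $I$ yields Lagrange multipliers in the dual cone of $S$ itself [5, Remarks 3.1 and 6.1]. They call $S$ *projectionally exposed* if one projection always suffices.

Later work concerns the case of one projection. Polyhedral cones are projectionally exposed [3, 15], and so are homogeneous cones [7]. Projectionally exposed cones are amenable [9]. The converse holds up to dimension four [10] and fails in dimension five [11]. Spectrahedral cones are amenable [10], and their projectional exposedness is listed as open in [7, 11]. The finite case of (1.1) does not appear to have been taken up.

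We ask how many projections (1.1) requires, and what a finite answer forces on the faces. Section 2 fixes notation. Section 3 defines the projection number $\nu(E,S)$ and shows that amenability means exactly that the family in (1.1) can be taken *bounded*. In Section 4 we find the worst case for a given $E$. It shows that polyhedrality in [5, Remark 3.1] cannot be replaced by any weaker condition on the cone $E$ alone.

Section 5 contains the rigidity theorems. A semialgebraic projectionally exposed cone has only finitely many faces up to linear isomorphism (Theorem 5.1). For homogeneous cones, a stronger finiteness statement was obtained from the algebraic structure in [7]; here finiteness follows from the projections. If finitely many projections are allowed, the faces can vary continuously, but the irreducible pieces of their boundaries cannot (Theorem 5.2).

Sections 6 and 7 treat cones used in semidefinite programming. The supremum of $\nu(E,S)$ over all faces is as follows.

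| Cone $S$ | Supremum of $\nu(E,S)$ |
|---|---|
| doubly nonnegative, order $n$ | $1$ for $n\le3$; $2$ for $n=4$; $\infty$ for $n\ge5$ |
| semidefinite with constant diagonal, order $n$ | $1$ for $n\le 3$; $\infty$ for $n\ge4$ |
| semidefinite with a nonchordal sparsity pattern | $\infty$ |
| semidefinite with one equation $\operatorname{tr}NX=0$ | $\infty$ if $N$ has at least two eigenvalues of each sign; otherwise $1$ |

Thus the cones whose faces all have finite projection number lie strictly between the projectionally exposed cones and the amenable cones, and two consecutive doubly nonnegative cones separate the three classes.

## 2. PRELIMINARIES

Throughout, $Y$ is a Euclidean space, $S\subset Y$ is a closed pointed convex cone, $E$ is a face of $S$, and $L=\operatorname{span}E$. The dual cone of $K$ is $K^+$. The dual cone, interior and boundary of $E$, and of the sets $PS$ below, are taken relative to $L$. A *projection* is an idempotent linear map, not necessarily orthogonal.

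The face $E$ is *amenable* if, for some $\kappa$,

$$\operatorname{dist}(x,E)\le\kappa\operatorname{dist}(x,S)\qquad\text{for all }x\in L. \tag{2.1}$$

The cone $S$ is amenable if all its faces are. We use the following known results.

(A) Spectrahedral cones, that is, cones linearly isomorphic to linear sections of a positive semidefinite cone, are amenable. Amenable cones of dimension at most four are projectionally exposed [10, Corollaries 3.5 and 6.4].

(B) If $K_1,K_2$ are closed convex cones and $K_2$ meets the interior of $K_1$, then $(K_1\cap K_2)^+=K_1^++K_2^+$ [14, Theorem 23.8].

(C) A set defined by a first order formula over the ordered field $\mathbb R$ is semialgebraic. A semialgebraic set is a finite union of connected smooth submanifolds [4, Chapter 2].

(D) If $f$ is an irreducible real polynomial on $\mathbb R^d$ and $f$ does not divide $h$, then the common zeros of $f$ and $h$ have dimension at most $d-2$. In particular, they contain no topological hypersurface.

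We write $\mathrm{Sym}^n$ for the real symmetric $n\times n$ matrices, with $\langle N,X\rangle=\operatorname{tr}NX$, and $\mathrm{Sym}(W)$ for those with range in the subspace $W$. The notation $X\succeq0$ means that $X$ is positive semidefinite.

## 3. THE PROJECTION NUMBER OF A FACE

**DEFINITION 3.1.** The *projection number* $\nu(E,S)$ is the least $r\ge1$ such that $E=P_1S\cap\dots\cap P_rS$ for some projections $P_i$ onto $L$. It is $\infty$ if there is no such $r$. We put $\nu(S)=\sup_E\nu(E,S)$.

The number does not depend on the space in which $S$ is embedded. If $E\subset G$ are faces of $S$, restriction and composition of projections give

$$\nu(E,G)\le\nu(E,S),\qquad\text{with equality if }\nu(G,S)=1. \tag{3.1}$$

For a projection $P$ onto $L$ we have $E\subset PS$. Hence

$$C(P)=(PS)^+=\{\phi\in L^*:\phi P\in S^+\}$$

is a closed subcone of $E^+$.

**LEMMA 3.1.** *For projections $P_1,\dots,P_r$ onto $L$, the following are equivalent.*

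(a) $E=\bigcap_iP_iS$.

(b) *No point of $\partial E$ is interior to all the $P_iS$. Equivalently, each $x\in\partial E$ is annihilated by a nonzero member of some $C(P_i)$.*

(c) *Each extreme ray of $E^+$ lies in some $C(P_i)$.*

*Proof.* Clearly (a) implies (b). Assume (b), and suppose that $y\notin E$ lies in the closure of every $P_iS$. The segment from an interior point of $E$ to $y$ meets $\partial E$ before it reaches $y$, at a point interior to every $P_iS$. This is impossible, so $E=\bigcap_i\overline{P_iS}$. Therefore $E^+$ is the closure of $\sum_iC(P_i)$. This sum is closed because $E^+$ is closed and pointed, and (c) follows. Finally, (c) implies (a) because $E^+$ is generated by its extreme rays. ∎

**LEMMA 3.2.** *Let $\phi_1,\dots,\phi_r\in L^*$ be linearly independent, and let $\Lambda_j\in Y^*$ extend $\phi_j$. Then there is a projection $P$ onto $L$ with $\phi_jP=\Lambda_j$ for all $j$.*

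*Proof.* Choose $x_j\in L$ with $\phi_i(x_j)=\delta_{ij}$, and let $\Pi$ be the orthogonal projection onto $L$. Put

$$Py=\Pi y+\sum_j(\Lambda_jy-\phi_j\Pi y)\,x_j.\qquad ∎ \tag{3.2}$$

**PROPOSITION 3.1.** *The face $E$ is amenable if and only if (1.1) holds for a bounded family of projections onto $L$. In that case each $\phi\in E^+$ extends to a member of $S^+$. In particular, $\nu(E,S)<\infty$ implies that $E$ is amenable.*

*Proof.* Suppose that (1.1) holds with $\|P_i\|\le\kappa$. Choose $e$ so that $E$ contains the closed unit ball of $L$ centered at $e$. For $x\in L$, let $s$ be the nearest point of $S$, and put $\rho=\kappa\|x-s\|$. Then $\|x-P_is\|\le\rho$, so

$$x+\rho e\in P_is+E\subset P_iS\qquad\text{for every }i.$$

Thus $x+\rho e\in E$, which gives (2.1) with constant $\kappa\|e\|$.

Conversely, assume (2.1) and let $\phi\in E^+$ have norm one. On $L$ we have $-\phi\le\kappa\operatorname{dist}(\cdot,S)$, and the right side is sublinear. The Hahn–Banach theorem extends $\phi$ to some $\Lambda\in S^+$ with $\|\Lambda\|\le\kappa$. Formula (3.2), with $r=1$ and $\|x_1\|=1$, gives a projection $P_\phi$ of norm at most $\kappa+2$ with $\phi\in C(P_\phi)$. The sets $P_\phi S$ intersect in $E$. ∎

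## 4. THE WORST CASE FOR A GIVEN FACE

Let $d=\dim E\ge2$ and fix $e$ in the interior of $E$. Let $\Phi$ be the set of generators $\phi$ of the extreme rays of $E^+$, normalized by $\phi(e)=1$.

**DEFINITION 4.1.** The number $\alpha(E)$ is the least number of linearly independent sets that cover $\Phi$.

We put $\alpha(E)=\infty$ when $\Phi$ is infinite, that is, when $E$ is not polyhedral. Otherwise $\Phi$ is the set of facet normals, and Edmonds' covering theorem [6] gives

$$\alpha(E)=\max_{\emptyset\ne A\subset\Phi}\left\lceil\frac{|A|}{\operatorname{rank}A}\right\rceil .$$

**THEOREM 4.1.** (a) *If $E$ is an amenable face of $S$, or a polyhedral face whose facets are exposed in $S$, then $\nu(E,S)\le\alpha(E)$.*

(b) *Every closed pointed convex cone $E$ of dimension $d\ge2$ is an amenable face of a closed pointed convex cone $S\subset\mathbb R^{d+2}$ with $\nu(E,S)=\alpha(E)$. If $E$ is polyhedral, $S$ can be taken spectrahedral.*

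*Proof.* (a) Each $\phi\in\Phi$ extends to a member of $S^+$, either by Proposition 3.1 or by scaling a functional that exposes the corresponding facet. Apply Lemma 3.2 to each set of a cover, and then apply Lemma 3.1(c).

(b) Let $B$ be the closure of $\Phi$, a compact set. Let $\Phi_0=\Phi$ if $\Phi$ is finite, and otherwise let $\Phi_0$ be a countably infinite subset of $\Phi$. For each finite linearly dependent $A\subset\Phi_0$, the continuous functions on $B$ that agree on $A$ with a linear function form a proper closed subspace. By Baire's theorem there is a continuous $c:B\to\mathbb R$ in none of these subspaces.

Fix $\ell$ in the interior of $E^+$. In $L\times\mathbb R^2$ put $S=Q\cap K$, where

$$Q=\{(x,y,z):\phi(x)+c(\phi)y\ge0\text{ for all }\phi\in B\},$$

$$K=\left\{(x,y,z):\begin{pmatrix}\ell(x)&y\\y&z\end{pmatrix}\succeq0\right\}.$$

This cone is closed and pointed, and it is spectrahedral when $B$ is finite. The functional $z$ exposes the face $E\times\{(0,0)\}$, which we identify with $E$. The projections $(x,y,z)\mapsto x+c(\phi)ye$, for $\phi\in B$, are bounded and satisfy (1.1). Hence $E$ is amenable.

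Suppose that $\phi\in\Phi$ and $(\phi,\beta,\gamma)\in S^+$. The point $(e,0,1)$ is interior to $Q$ and $K$, so (B) gives

$$(\phi,\beta,\gamma)=\sum_it_i\,(\phi_i,c(\phi_i),0)+(a\ell,b,\gamma),$$

where the sum is finite, $t_i>0$, $\phi_i\in B$, $a\ge0$ and $b^2\le4a\gamma$. Since $\phi$ is extreme and $\ell$ is not, we get $a=0$, $b=0$, $\phi_i=\phi$ and $\sum t_i=1$. Thus $\beta=c(\phi)$.

Consequently, for every projection $P$ onto $L$,

$$c(\phi)=\phi\big(P(0,1,0)\big)\qquad\text{for all }\phi\in\Phi\cap C(P).$$

By the choice of $c$, the set $\Phi_0\cap C(P)$ is linearly independent. Lemma 3.1(c) now gives $\nu(E,S)\ge\alpha(E)$. ∎

**COROLLARY 4.1.** *The number $\nu(E,S)$ is finite for every $S$ having $E$ as an amenable face if and only if $E$ is polyhedral. It equals one for every such $S$ if and only if $E$ is simplicial.*

*Remark 4.1.* The cone over an $m$-gon has $\alpha=\lceil m/3\rceil$. So every positive integer is the projection number of a face of a five dimensional spectrahedral cone. Example 7.3 adds the value $\infty$. By (A), dimension five is the least possible for values above one. As in [11], these examples are intersections of two simpler cones.

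## 5. RIGIDITY OF THE FACES OF A SEMIALGEBRAIC CONE

We compare nearby faces by Kato's transport of projections [8, Chapter II, §4.2].

**LEMMA 5.1.** *Let $P_t$, $0\le t\le1$, be a $C^1$ path of projections with ranges $L_t$. There is a $C^1$ path of invertible maps $U_t$ with $U_0=I$ and $U_tL_0=L_t$, such that*

$$P_t\dot U_t\eta=0\qquad\text{for all }\eta\in L_0. \tag{5.1}$$

*Proof.* Solve $\dot U=(\dot PP-P\dot P)U$ with $U_0=I$. Differentiating $P^2=P$ gives $\dot P=\dot PP+P\dot P$ and $P\dot PP=0$. It follows that $P_tU_t$ solves the same differential equation, so $P_tU_t=U_tP_0$. Hence $U_tL_0=L_t$, and $P\dot UP_0=P(\dot PP-P\dot P)PU=0$. ∎

**THEOREM 5.1.** *If $S$ is semialgebraic, then its faces $E$ with $\nu(E,S)=1$ fall into finitely many linear isomorphism classes.*

*Proof.* The set of projections $P$ with $PS\subset S$ is semialgebraic. By (C), it is a finite union of sets in each of which any two points are joined by a $C^1$ path. It suffices to show that $P_0S$ and $P_1S$ are isomorphic along such a path $P_t$.

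The cones $P_tS=S\cap L_t$ are closed. Put $K_t=U_t^{-1}P_tS\subset L_0$. The operator $M_{t,s}=U_t^{-1}P_tU_s$ on $L_0$ maps $K_s$ into $K_t$, because $U_sK_s\subset S$. By (5.1), for $\eta\in L_0$,

$$P_tU_s\eta-U_t\eta=\int_t^sP_t\dot U_\tau\eta\,d\tau=\int_t^s(P_t-P_\tau)\dot U_\tau\eta\,d\tau .$$

Hence $\|M_{t,s}-I\|\le C(t-s)^2$ for a constant $C$.

Divide $[0,1]$ into $N$ equal steps. The product of the corresponding $N$ operators maps $K_0$ into $K_1$, and it differs from $I$ by at most $(1+C/N^2)^N-1$. Letting $N\to\infty$ gives $K_0\subset K_1$. Reversing the steps gives $K_1\subset K_0$. Thus $P_1S=U_1P_0S$. ∎

**COROLLARY 5.1.** *If $S$ is semialgebraic and projectionally exposed, then only finitely many cones, up to linear isomorphism, occur as minimal cones of programs* (P) *ordered by $S$.*

*Remark 5.1.* Theorem 5.1 is analogous to the finiteness of the set of regular $\mathcal J$-classes of a linear algebraic semigroup [13]. The semigroup here, that of the linear maps preserving $S$, is only semialgebraic.

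Theorem 5.1 fails for faces with $\nu\le2$ (Example 7.2). What survives is a statement about their boundaries.

**DEFINITION 5.1.** A *boundary polynomial* of $E$ is an irreducible real polynomial on $L$ that vanishes on a nonempty relatively open subset of $\partial E$. Polynomials $f$ on $L$ and $f'$ on $L'$ are *equivalent* if $f'\circ U=\lambda f$ for some linear isomorphism $U:L\to L'$ and some $\lambda\neq0$.

**THEOREM 5.2.** *If $S$ is semialgebraic, then the boundary polynomials of all its faces $E$ with $\nu(E,S)<\infty$ fall into finitely many equivalence classes.*

*Proof.* Describe $S$ by sign conditions on finitely many polynomials of degree at most $\delta$. The product of those that do not vanish identically on $L$ vanishes on $\partial E$. By (D), every boundary polynomial therefore has degree at most $\delta$.

Let $\Sigma$ be the set of quadruples $(P,f,x,\rho)$ in which $P$ is a projection, $f=f\circ P$ is an irreducible polynomial on $Y$ of degree at most $\delta$, $x\in PY$ is a zero of $f$, $\rho>0$, and the following holds:

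$(*)$ if $y\in PY$, $f(y)=0$ and $\|y-x\|<\rho$, then $df(y)\ne0$, $y\in S$, and $y$ is not interior to $PS$ in $PY$.

By (C), $\Sigma$ is semialgebraic.

First we show that every polynomial in the statement occurs in $\Sigma$. Let $E=\bigcap_{i=1}^rP_iS$, and let the boundary polynomial $f$ vanish on the nonempty relatively open set $V\subset\partial E$. By Lemma 3.1(b), the closed sets $\partial E\setminus\operatorname{int}P_iS$ cover $V$. After shrinking $V$, we may assume that one of them contains $V$. By (D), applied to a nonzero partial derivative of $f$, there is $x\in V$ with $df(x)\ne0$.

Near $x$, the zero set of $f$ is a smooth hypersurface that contains the topological hypersurface $V$. By invariance of domain, the two agree near $x$. Hence $(P_i,f\circ P_i,x,\rho)\in\Sigma$ for small $\rho$.

Next, split $\Sigma$ into finitely many connected smooth manifolds, with $\deg f$ constant on each. Let $(P_t,f_t,x_t,\rho_t)$ be a $C^1$ path in one of them. Take $U_t$ from Lemma 5.1, and put $h_t=f_t\circ U_t$ on $L_0$. It suffices to prove that $h_1$ is a multiple of $h_0$.

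Fix $t\in(0,1)$ and a zero $y=U_t\eta$ of $f_t$ in $L_t$ with $\|y-x_t\|<\rho_t$. By $(*)$ there is a nonzero $\phi\in L_t^*$ that attains its minimum over $P_tS$ at $y$. The zero set of $f_t$ in $L_t$ is smooth near $y$ and lies in $P_tS$ there. So $\phi$ is a nonzero multiple of the restriction of $df_t(y)$ to $L_t$.

The implicit function theorem gives a $C^1$ curve $\eta_s$ in $L_0$ with $\eta_t=\eta$ and $h_s(\eta_s)=0$. For $s$ near $t$, condition $(*)$ at the parameter $s$ shows that $U_s\eta_s\in S$. Therefore $s\mapsto\phi(P_tU_s\eta_s)$ has a local minimum at $s=t$. Using (5.1), we get

$$0=\phi(P_t\dot U_t\eta+U_t\dot\eta_t)=\phi(U_t\dot\eta_t),$$

that is, $dh_t(\eta)\dot\eta_t=0$. Differentiating $h_s(\eta_s)=0$ now gives $\dot h_t(\eta)=0$.

Thus $\dot h_t$ vanishes on a smooth piece of the hypersurface $h_t=0$. By (D), $h_t$ divides $\dot h_t$. Since $\deg\dot h_t\le\deg h_t$, the quotient is a constant. Hence the line $\mathbb Rh_t$ does not depend on $t$. ∎

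## 6. CONES OF SEMIDEFINITE MATRICES

Let $J_0$ and $J_1$ be disjoint finite index sets, let $n\ge3$, and suppose that

$$S=\{X\in\mathrm{Sym}^n: X\succeq0,\ \langle N_j,X\rangle=0\ (j\in J_0),\ \langle N_j,X\rangle\ge0\ (j\in J_1)\}$$

contains a positive definite matrix. By (B) and complementary slackness, a member of $S^+$ that vanishes at $X\in S$ has the form

$$A+\sum_{j:\ \langle N_j,X\rangle=0}c_jN_j,\qquad A\in\mathrm{Sym}(\ker X). \tag{6.1}$$

The next lemma shows that, for certain faces, one member of any finite family must act as a congruence to first order.

**LEMMA 6.1.** *Let $X_0\in S$ have rank $n-2$ and range $W_0$, and let $Z=\{j:\langle N_j,X_0\rangle=0\}$. Suppose that the functionals $N_j$, $j\in Z$, are linearly independent on $\mathrm{Sym}(W_0)$. For $0\ne u\in\ker X_0$, put*

$$T=\{H: u^THu=0,\ \langle N_j,H\rangle=0\ (j\in Z)\},\qquad L=\{H\in T:Hu=0\}.$$

*Then $E=S\cap L$ is a face with span $L$. If $E=\bigcap_{i=1}^rP_iS$ for projections $P_i$ onto $L$, then for some $i$ and some $k\in\mathbb R^n$,*

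$$P_iH=H-(Hu)k^T-k(Hu)^T\qquad\text{for all }H\in T, \tag{6.2}$$

$$k^Tu=1,\qquad N_jk\in\mathbb Ru\quad\text{for all }j\in Z. \tag{6.3}$$

*Proof.* The set $E$ is a face because it is cut out of $S$ by functionals that are nonnegative on $S$. Let $W=u^\perp$. By independence, we can add a member of $\mathrm{Sym}(W_0)$ to any matrix so that it satisfies the equations indexed by $Z$.

Correcting $wu^T+uw^T$ in this way, for $w\in W$, shows that $H\mapsto Hu$ maps $T$ onto $W$. Correcting $qq^T$, for some $q\in W\setminus W_0$, and adding a small positive multiple of the result to $X_0$ gives a point of $E$ that is positive definite on $W$ and strictly satisfies the constraints outside $Z$. So $E$ spans $L$.

Write $\ker X_0=\operatorname{span}\{u,z_0\}$. For $z$ near $z_0$, independence persists on $\mathrm{Sym}(\{u,z\}^\perp)$. Compress $X_0$ to $\{u,z\}^\perp$ and make a small correction there. This gives $X_z\in E$ with kernel $\operatorname{span}\{u,z\}$ and active set $Z$. Since $X_z$ is singular on $W$, it lies on $\partial E$.

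By Lemma 3.1(b), some nonzero $\phi\in C(P_i)$ vanishes at $X_z$, where $i$ depends on $z$. Applying (6.1) to $\phi P_i$ gives

$$\phi(P_iH)=a\,z^THz+b\,z^THu\qquad\text{for all }H\in T.$$

On $L$ this says $\phi(H)=a\,z^THz$. So $a\ne0$, and

$$z^T(H-P_iH)z=-(b/a)\,z^THu\qquad\text{for all }H\in T.$$

Finitely many proper algebraic sets cannot cover a ball. Hence one projection $P=P_i$ serves for a Zariski dense set of $z$. For all $H,H'\in T$ we therefore have the polynomial identity in $z$

$$z^T(H-PH)z\cdot z^TH'u=z^T(H'-PH')z\cdot z^THu. \tag{6.4}$$

Since $\dim W\ge2$, we can choose $H'$ and $H$ with $H'u$ and $Hu$ linearly independent. Then $z^TH'u$ divides $z^T(H'-PH')z$, with quotient $2z^Tk$ for some $k$. Keeping this $H'$ and letting $H$ vary in (6.4) gives (6.2).

Applying (6.2) to $u$ gives $k^Tu=1$. Pairing (6.2) with $N_j$, for $j\in Z$, gives $w^TN_jk=0$ for all $w\in W$. This proves (6.3). ∎

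For a constraint on an off-diagonal entry we have $N=e_ae_b^T+e_be_a^T$. If $u$ has at least three nonzero entries, then

$$Nk\in\mathbb Ru\quad\text{implies}\quad k_a=k_b=0. \tag{6.5}$$

Extreme matrices of rank $n-2$ with the pattern of an $n$-cycle are known from [1]. We verify the properties we need for an explicit one.

**LEMMA 6.2.** *Let $n\ge4$, and let $Z$ be the set of nonadjacent pairs of the cycle $1,2,\dots,n$. Let $X_0\in\mathrm{Sym}^n$ have diagonal entries $2\cos(\pi/n)$, entries $1$ at $(a,a+1)$ for $a<n$, entry $(-1)^{n+1}$ at $(1,n)$, and zeros on $Z$. Then $X_0\succeq0$ has rank $n-2$, and the entries indexed by $Z$ are linearly independent functionals on $\mathrm{Sym}(W_0)$, where $W_0$ is its range. A nonzero vector in $\ker X_0$ has at most one zero entry.*

*Proof.* Conjugation by $\operatorname{diag}((-1)^a)$ turns $X_0$ into $2\cos(\pi/n)I-A$, where $A$ is the adjacency matrix of the cycle with one edge of weight $-1$. The eigenvalues of $A$ are $2\cos((2l+1)\pi/n)$, for $0\le l<n$. So $X_0\succeq0$ has rank $n-2$. Its kernel is the column space of the matrix with rows

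$$p_a=(-1)^a\big(\cos(a\pi/n),\ \sin(a\pi/n)\big).$$

These rows are pairwise independent, which proves the last assertion.

Let $X\in\mathrm{Sym}(W_0)$ vanish on $Z$. Row $a$ of $X$ is a linear relation among $p_a$ and its two neighbors, so it is a multiple of row $a$ of $X_0$. By symmetry all the multiples agree, and $X\in\mathbb RX_0$. Since $\dim\mathrm{Sym}(W_0)=|Z|+1$, independence follows. ∎

For a graph $G$, let $S(G)$ be the cone of positive semidefinite matrices that vanish at all pairs of distinct nonadjacent vertices.

**THEOREM 6.1.** *If $G$ is not chordal, then $\nu(S(G))=\infty$.*

*Proof.* An induced cycle of length $n\ge4$ determines a face of $S(G)$. By (3.1), we may assume that $G$ is that cycle. Apply Lemma 6.1 to the matrix of Lemma 6.2. Every index belongs to a pair in $Z$. So if $\nu(E,S(G))$ were finite, (6.3) and (6.5) would give both $k=0$ and $k^Tu=1$. ∎

Let $D^n$ be the doubly nonnegative cone, consisting of the positive semidefinite matrices with nonnegative entries.

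**THEOREM 6.2.** *We have $\nu(D^n)=1$ for $n\le3$, $\nu(D^4)=2$, and $\nu(D^n)=\infty$ for $n\ge5$.*

*Proof.* For $n=5$, the matrix of Lemma 6.2 lies in $D^5$, and the proof of Theorem 6.1 applies unchanged. For $n>5$, use (3.1) and the fact that $D^5$ is a face of $D^n$.

*The lower bound for $n=4$.* Let $u=(1,-1,1,-1)^T$. Apply Lemma 6.1 to the Gram matrix of

$$(2,1),\quad(3,0),\quad(2,-1),\quad(1,0).$$

This matrix has rank two, annihilates $u$ and has positive entries, so $Z$ is empty. Suppose that $E=PD^4$. Then $P$ satisfies (6.2) with $k^Tu=1$.

The Gram matrix of

$$(2,0,0),\quad(1,1,1),\quad(0,2,0),\quad(1,1,-1)$$

lies in $E$, has kernel $\mathbb Ru$, and vanishes only at the pair $13$. The functional $H\mapsto(PH)_{13}$ belongs to $(D^4)^+$ and vanishes at this matrix. By (6.1), it is a multiple of $H_{13}$ on $T$. Restricting to $L$ shows that the multiple is one.

Now (6.2) gives $w_1k_3+w_3k_1=0$ for all $w\perp u$, so $k_1=k_3=0$. A cyclic shift of the indices gives $k_2=k_4=0$. This contradicts $k^Tu=1$.

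*The upper bounds.* We use induction on $n\le4$, the case $n=1$ being trivial. Let $E$ be a face and let $X^\circ$ be a relative interior point of $E$. Let $X^\circ$ have range $W$, Gram vectors $v_1,\dots,v_n$, and set $Z$ of vanishing off-diagonal pairs. Then

$$L=\{X\in\mathrm{Sym}(W):X_{ab}=0\text{ for }ab\in Z\}.$$

Given a relation $v_j=\sum_{a\ne j}c_av_a$, let $B$ be the $n\times(n-1)$ matrix that inserts the row $c$ in position $j$ of the identity matrix. Put $R_jX=BX'B^T$, where $X'$ is $X$ with row and column $j$ deleted. This is a projection that preserves semidefiniteness and all entries outside row and column $j$.

(i) Suppose that some such relation has $c\ge0$. Then $R_j$ maps $D^n$ onto a face that contains $E$ and is isomorphic to $D^{n-1}$. By (3.1) and induction, $\nu(E,D^n)=1$.

In the remaining cases we use the following construction. Let $R$ be a projection onto $\mathrm{Sym}(W)$ that preserves semidefiniteness and the entries indexed by $Z$. For large $M$, the map

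$$P_1X=RX+\sum_{ab\in Z}X_{ab}\big(MX^\circ-R(e_ae_b^T+e_be_a^T)\big) \tag{6.6}$$

is a projection onto $L$ that takes $D^n$ to positive semidefinite matrices.

(ii) Suppose that $X^\circ$ is nonsingular. Take $R=I$. Then $P_1$ also preserves nonnegativity of the entries, so $P_1D^n=E$.

(iii) Suppose that neither (i) nor (ii) applies. No $v_a$ is zero and all inner products are nonnegative, so the coefficients of a nontrivial relation among the $v_a$ have both signs. Since (i) fails, each sign occurs at least twice. Hence $n=4$ and the kernel of $X^\circ$ is a line. After a permutation and a positive diagonal scaling, we have $v_1+v_3=v_2+v_4$.

Let $P_2$ keep the off-diagonal entries outside $Z$, set those in $Z$ to zero, and choose the diagonal so that the result annihilates $u=(1,-1,1,-1)^T$. This is a projection onto $L$, and the matrices in $P_2D^4$ have nonnegative off-diagonal entries. If some index $j$ belongs to no pair of $Z$, take $R=R_j$ in (6.6). Then $E=P_1D^4\cap P_2D^4$.

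Otherwise $Z$ contains either the three pairs through one index or two disjoint pairs. The first possibility makes a diagonal entry of $X^\circ$ zero, which is excluded. If $12,34\in Z$, then

$$\|v_1-v_4\|^2=\langle v_1-v_4,v_2-v_3\rangle=-X^\circ_{13}-X^\circ_{24}\le0,$$

so $v_1=v_4$ and (i) applies. The case $14,23\in Z$ is symmetric. Finally, if $13,24\in Z$, then every $X\in L$ satisfies

$$X=\sum_{ab\in\{12,23,34,14\}}X_{ab}(e_a+e_b)(e_a+e_b)^T,$$

and therefore $P_2D^4=E$. ∎

**THEOREM 6.3.** *Let $S=\{X\succeq0:\langle N,X\rangle=0\}$. If $N$ has at least two positive and at least two negative eigenvalues, then $\nu(S)=\infty$. Otherwise $\nu(S)=1$.*

*Proof.* In the first case, a congruence and passage to a face reduce us to $N=\operatorname{diag}(1,1,-1,-1)$. Apply Lemma 6.1 with $X_0=\operatorname{diag}(0,1,0,1)$ and $u=e_1+e_3$. The condition $Nk\in\mathbb Ru$ forces $k\in\mathbb R(e_1-e_3)$, so (6.3) is impossible.

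In the second case, let $X^\circ$ be a relative interior point of a face $E$, with range $W$. If the form $N$ vanishes on $W$, orthogonal compression to $W$ maps $S$ onto $E$.

Otherwise $N$ is indefinite on $W$, since $\langle N,X^\circ\rangle=0$. Write $W=W_1\oplus W_2$, where $W_2$ is the radical of $N$ on $W$. We claim that $NW_2=0$. If $z\in W_2$ and $Nz\ne0$, choose $y$ that is $N$-orthogonal to $W_1$ and has $y^TNz\ne0$. Then $N$ is indefinite on each of the $N$-orthogonal spaces $W_1$ and $\operatorname{span}\{y,z\}$. This gives two eigenvalues of each sign, a contradiction.

It follows that any complement of $W_2$ in the $N$-orthogonal complement of $W_1$ is an $N$-orthogonal complement of $W$ in $\mathbb R^n$. Let $\Pi$ project onto $W$ along such a complement. Choose $G\in\mathrm{Sym}(W)$ with $\langle N,G\rangle=1$, and put

$$\tilde X=(I-\Pi)X(I-\Pi)^T,\qquad PX=\Pi X\Pi^T+\langle N,\tilde X\rangle G+M(\operatorname{tr}\tilde X)X^\circ .$$

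Then $\langle N,PX\rangle=\langle N,X\rangle$, so $P$ projects $N^\perp$ onto $L$. For $X\succeq0$ we have $|\langle N,\tilde X\rangle|\le\|N\|\operatorname{tr}\tilde X$. Hence $PS=E$ for large $M$. ∎

*Remark 6.1.* A face of this cone is determined up to isomorphism by the inertia of $N$ on $W$. So finiteness of the set of isomorphism classes, which Theorem 5.1 shows to be necessary for $\nu(S)=1$ in the semialgebraic case, does not even imply $\nu(S)<\infty$.

## 7. EXAMPLES

**EXAMPLE 7.1.** Let $K^n=\{X\succeq0:X_{11}=\dots=X_{nn}\}$, the cone over the elliptope. For $n\le3$ it has dimension at most four, so $\nu(K^n)=1$ by (A). We use Theorem 5.2 to show that $\nu(K^n)=\infty$ for $n\ge4$. Repeating the last row and column identifies $K^4$ with a face of $K^n$, so it suffices to treat $n=4$.

For $-\tfrac12<\sigma<1$, put $a=(3+6\sigma)^{-1/2}$ and

$$E_\sigma=\{X\in K^4:X(a,a,a,-1)^T=0\}.$$

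Taking the leading $3\times3$ block identifies this face with

$$\left\{\begin{pmatrix}t&x&y\\x&t&z\\y&z&t\end{pmatrix}\succeq0:\ x+y+z=3\sigma t\right\}.$$

This cone contains a positive definite matrix, so its boundary is contained in the zero set of the determinant. With $\omega=e^{2\pi i/3}$ and $w\in\mathbb C$, write

$$(x,y,z)=\sigma t\,(1,1,1)+\operatorname{Re}(w,\omega w,\omega^2w).$$

The determinant becomes

$$(1-\sigma)^2(1+2\sigma)t^3-\tfrac32(1+\sigma)\,tw\bar w+\tfrac14(w^3+\bar w^3).$$

Over $\mathbb C$, this cubic is equivalent to the Hesse cubic $\xi^3+\eta^3+\zeta^3-3\lambda\xi\eta\zeta$, where

$$\lambda^3=\frac{2(1+\sigma)^3}{(1-\sigma)^2(1+2\sigma)}.$$

The Hesse cubic is smooth, hence irreducible, when $\lambda^3\ne1$, and each projective equivalence class contains only finitely many members of the Hesse pencil [2]. Since $\lambda^3$ is a nonconstant rational function of $\sigma$, each class arises from only finitely many $\sigma$. By Theorem 5.2, $\nu(E_\sigma,K^4)=\infty$ for all but finitely many $\sigma$.

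**EXAMPLE 7.2.** Let $S\subset\mathbb R^5$ be the spectrahedral cone given by

$$0\le x_1\le x_0,\qquad0\le x_2\le x_0,\qquad x_1+x_2\le y,\qquad\begin{pmatrix}x_0&y\\y&z\end{pmatrix}\succeq0.$$

For $1<t<2$, the functional $z-2ty+t^2x_0$ exposes a face $E_t$. It is the cone over the pentagon

$$0\le x_1,x_2\le1,\qquad x_1+x_2\le t.$$

Theorem 4.1(a) gives $\nu(E_t,S)\le2$. The side $x_2=0$, extended to a projective line, meets the other four sides at $0,1,t,\infty$. By invariance of the cross ratio, each isomorphism class contains only finitely many $E_t$. So Theorem 5.1 does not extend to faces with $\nu\le2$. It also shows that $\nu(E_t,S)=2$ for all but finitely many $t$.

**EXAMPLE 7.3.** Let $S\subset\mathbb R^5$ be given by

$$\begin{pmatrix}x_0&x_1&x_2\\x_1&x_0&y\\x_2&y&x_0\end{pmatrix}\succeq0,\qquad\begin{pmatrix}x_0&y\\y&z\end{pmatrix}\succeq0.$$

The face $E$ exposed by $z$ is the circular cone whose extreme normals are

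$$\phi_\theta=x_0-x_1\cos\theta-x_2\sin\theta.$$

At the point $(1,\cos\theta,\sin\theta,0,0)$, the kernels of the two matrices are spanned by $(1,-\cos\theta,-\sin\theta)$ and $(0,1)$. Both matrices are positive definite at $(1,0,0,0,1)$. By complementary slackness, every extension of $\phi_\theta$ in $S^+$ therefore has the form $\phi_\theta+y\cos\theta\sin\theta+\gamma z$.

Thus $\phi_\theta\in C(P)$ requires

$$\phi_\theta\big(P(0,0,0,1,0)\big)=\cos\theta\sin\theta.$$

For a fixed $P$, this holds for at most four values of $\theta$ modulo $2\pi$. By Lemma 3.1(c), $\nu(E,S)=\infty$.

## 8. CONCLUSION

A face is amenable exactly when a bounded family of projections represents it as in (1.1). Requiring a finite family is a strictly stronger condition, and requiring a single projection is stronger again. Among amenable faces, only the polyhedral ones have finite projection number regardless of the surrounding cone. In a semialgebraic cone, a finite projection number restricts the boundary polynomials to finitely many types.

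Several questions remain. By [7], $\nu(S(G))=1$ when $G$ is chordal and has no induced path on four vertices, and by Theorem 6.1, $\nu(S(G))=\infty$ when $G$ is not chordal. We have not determined the value for the other chordal graphs. We do not know whether the finite values of $\nu(E,S)$ are bounded as $E$ ranges over the faces of a fixed semialgebraic cone. Finally, it would be useful to have sharp bounds on the number of classes in Theorems 5.1 and 5.2 for spectrahedral cones of a given size.
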